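# The Exact Rate–Error Curve of Covariance Summaries for Semi-Supervised Learning in Spiked Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered kernel regularization (Mai & Couillet, 2018) learns from $p$-dimensional unlabelled data through a resolvent with order $p^2$ entries. We ask how accurate a classifier can be if only $Rp^2$ nats about these data may be kept until the labels arrive. The model is a rank-one signal of known strength in white Gaussian noise, with sample sizes proportional to $p$, away from the spectral phase transition. For a balanced two-class mixture and every $R>0$, we find the limiting minimax error over all encoders of the sample covariance and all decoders. When the latent variable is Gaussian, the result covers all encoders of the data. The answer is a variational formula in spherical integrals, attained by an exponential-time code for a resolvent. For arbitrary encoders of mixture data we prove two-sided bounds. They match for weakly separated classes and, below the transition, to first order in the number of labels.

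## 1. Introduction

Semi-supervised learning (SSL) often works in two stages. Unlabelled data are first turned into a graph, an embedding or a pretrained model, and labels are then used on this object. The object has a finite size, which limits how much the unlabelled data can help.

Without a size limit, the high dimensional picture is well understood. Mai & Couillet (2018; 2021) showed that the resolvent of a centered kernel extracts the unlabelled information that Laplacian regularization misses. Lelarge & Miolane (2019) computed the Bayes risk of the same Gaussian mixture.

With a size limit, the results we know of are of two kinds. Some study a particular reduction, such as a few eigenvectors (Belkin & Niyogi, 2003) or a sparsified and quantized kernel (Liao et al., 2021). Others give lower bounds on the order of magnitude of the memory needed in related tasks (Dagan et al., 2019; Dudeja & Hsu, 2024). Neither kind identifies the best accuracy at a given size.

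This article computes that accuracy, in the setting described in the abstract, at the scale $p^2$ of the data themselves. The problem is one of source coding with side information at the decoder (Wyner & Ziv, 1976). However, the source is a single random matrix, so the classical single-letter formulas do not apply. Our main step shows that any summary of a Gaussian posterior can be made asymptotically Gaussian again, at a cost of $o(p^2)$ nats. The problem then becomes a covering problem on the orthogonal group.

One consequence is fully explicit and puts no restriction on the encoder. For mixture data below the phase transition, with more unlabelled samples than dimensions and few labels, the best summary makes each label worth
$$\frac1{1-\beta}-Ae^{-4R}$$
labels, for all $R$ above a threshold. Here $\beta<1$ is the unlabelled signal-to-noise ratio and $A$ is an explicit constant.

Section 2 sets up the problem and Section 3 presents the optimal scheme. Section 4 states the results, which are proved in the supplementary material.

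## 2. Background

### 2.1. Problem setup

Let $\mu\in\mathbb R^p$ have known squared norm $\lambda>0$, and put $\theta=\sqrt{p/\lambda}\,\mu$. Samples $(x,y)$ are independent, with $x\sim\mathcal N(y\mu,I_p)$ given $y$. In the **mixture model**, $y$ is uniform on $\{\pm1\}$. In the **factor model**, $y\sim\mathcal N(0,1)$. The class of a sample is $\operatorname{sign}(y)$, and a labelled sample reveals $y$.

There are $n_u$ unlabelled samples $X_u\in\mathbb R^{p\times n_u}$ and $n_l$ labelled samples $(X_l,y_l)$. As $p\to\infty$,
$$n_u/p\to r\in(0,\infty),\qquad \lambda n_l/p\to h\in(0,\infty),\qquad \beta\equiv r\lambda^2\ne1 .$$
The excluded value $\beta=1$ is where an isolated eigenvalue appears in $S=\frac1pX_uX_u^{\mathsf T}$.

An *encoder* maps $X_u$ to a *summary* $W$ with at most $e^{Rp^2}$ values. We call $W$ a *covariance summary* if it depends on $X_u$ only through $S$. A *decoder* sees $(W,X_l,y_l)$ and classifies a new point, or outputs an estimate $\hat\theta$. The two may share a random seed, and their running time is unrestricted.

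Let $e_p(R)$ be the best classification error and $q_p(R)$ the best *overlap* $1-\frac1p\mathbb E\|\hat\theta-\theta\|^2$, both in the worst case over the direction of $\mu$. The seed can rotate the data at random, so these equal the Bayes values for $\theta$ uniform on its sphere. We use this prior throughout.

Write $z_t=\theta+t^{-1/2}g$, with $g$ an independent standard Gaussian vector. Given $y_l$, the labelled data have the sufficient statistic $z=\sqrt{p/\lambda}\,X_ly_l/\|y_l\|^2$. It is distributed as $z_t$ with $t=\lambda\|y_l\|^2/p\to h$.

A linear classifier whose direction has cosine $\sqrt q$ with $\mu$ has error
$$\mathcal E(q)=\Phi(-\sqrt{\lambda q})\ \ \text{(mixture)},\qquad \mathcal E(q)=\tfrac12-\tfrac1\pi\arctan\sqrt{\lambda q}\ \ \text{(factor)},$$
where $\Phi$ is the Gaussian distribution function. Both functions are convex and decreasing.

### 2.2. Learning without a size limit

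Mai & Couillet (2018) use the scores $(\alpha I-K_{uu})^{-1}K_{ul}y_l$. Take the inner-product kernel and leave the centering aside, since our data have mean zero. These scores then come from a linear classifier with direction $(\alpha'I-S)^{-1}z$, so the classifier uses the unlabelled data only through $S$.

In the mixture model, Lelarge & Miolane (2019) show that the Bayes overlap given $(X_u,z_t)$, $t>0$, converges to the solution $q_B(t)\in(0,1)$ of
$$\frac q{1-q}=t+r\lambda\,\psi(\lambda q),\qquad \psi(x)=\mathbb E\tanh(x+\sqrt xN),\quad N\sim\mathcal N(0,1).\tag{1}$$
Let $q_\infty(t)$ solve (1) with $\psi(x)$ replaced by $x/(1+x)$. We shall see that this is the best overlap obtainable from $(S,z_t)$.

### 2.3. Spherical integrals

Let $M_p,M'_p$ be real symmetric matrices of bounded norm, with limiting spectral laws $\eta,\eta'$. With $dO$ the Haar measure on the orthogonal group, the limit
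$$F_t(\eta,\eta')=\lim_{p\to\infty}\frac2{p^2}\log\int \exp\Big(\frac{pt}2\operatorname{tr}(OM_pO^{\mathsf T}M'_p)\Big)dO$$
exists (Guionnet & Zeitouni, 2002). Put $L(\eta)=\iint\log|x-x'|\,d\eta\,d\eta$. If $\eta,\eta'$ have bounded densities, then (Matytsin, 1994; Guionnet, 2004)
$$F_t=\frac t2\int x^2d(\eta+\eta')-\frac{L(\eta)+L(\eta')+\log t}2-\frac34-\frac12\inf_{\varrho,j}\int_0^1\!\!\int\Big(t\frac{j^2}\varrho+\frac{\pi^2}{3t}\varrho^3\Big)dx\,ds.\tag{2}$$
The infimum is over weak solutions of $\partial_s\varrho+\partial_xj=0$ that lead from $\eta$ to $\eta'$. The same integrals govern extensive-rank matrix denoising (Maillard et al., 2022).

## 3. Algorithm and motivation

### 3.1. Resolvent coding

Put $c=\lambda/(1+\lambda)$ and $\zeta=1+r\lambda$. Let $\nu$ be the law of $1/(\zeta-cs)$, where $s$ follows the Marčenko–Pastur limit of the spectrum of $S$. It is supported in $[1/\zeta,\sigma_+]$, with $\sigma_+=(1+\lambda)/(1-\sqrt\beta)^2$.

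Let $E=[e_1,\dots,e_p]$ be an eigenbasis of $S$, ordered by decreasing eigenvalue and chosen uniformly among such bases. Let $\Lambda$ be the diagonal matrix of the $p$ quantiles of $\nu$, in decreasing order, and set
$$\Sigma=E\Lambda E^{\mathsf T}.$$
Asymptotically, $\Sigma$ is the resolvent $(\zeta I-cS)^{-1}$ with any isolated eigenvalue removed.

**Algorithm 1** (Resolvent coding)

1. **Input:** $X_u$, a rate $R''<R$, and a law $\rho$ on $[0,1]$.
2. From the seed, draw $\lceil e^{R''p^2}\rceil$ independent symmetric matrices with Haar eigenvectors, whose eigenvalues are the quantiles of $\rho$.
3. Store the index of the matrix $B$ that minimizes $\operatorname{tr}(\Sigma B^2)$. Store also $e_1$, rounded to precision $1/p$ in each coordinate.
4. When the labels arrive, set $\hat\theta=z-B\Pi z$, where $\Pi$ is the projection orthogonal to the stored vector.
5. **Output:** the classifier $x\mapsto\operatorname{sign}(\hat\theta^{\mathsf T}x)$.

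### 3.2. Motivation

Given $S$, and apart from its component along $e_1$, the vector $\theta$ is nearly $\mathcal N(0,\Sigma)$. The squared error of step 4 is therefore nearly
$$d(\Sigma,B)=\operatorname{tr}(\Sigma B^2)+\tfrac1h\operatorname{tr}(I-B)^2 .$$
The probability that a random codeword makes this small is governed by a spherical integral.

The difficulty is to exclude better schemes. Given an arbitrary summary, the law of $\theta$ is a mixture of Gaussians, which a nonlinear decoder could exploit. However, one draw from this mixture carries only $O(p)$ nats about $\Sigma$. Once a very noisy copy of $\Sigma$ has been added to the summary, so little information cannot move the conditional mean of $\Sigma$ appreciably. By Stein's method, this forces the mixture to be nearly Gaussian.

## 4. Theoretical results

### 4.1. Main results

For a law $\rho$ on $[0,1]$, let $\tilde\rho$ be the law of $-b^2$ when $b\sim\rho$. Define
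$$D(R)=\inf_\rho\Big\{\frac1h\int(1-b)^2d\rho(b)+\sup_{t>0}\frac{-F_t(\nu,\tilde\rho)-2R}t\Big\},\qquad Q(R)=1-D(R).\tag{3}$$
The assumptions of Section 2.1 are in force in all statements.

**Theorem 1** (Exact rate–error curve)**.** *Allow all covariance summaries in the mixture model, or all summaries in the factor model. Allow all decoders. Then, for every $R>0$,*
$$q_p(R)\to Q(R),\qquad e_p(R)\to\mathcal E(Q(R)).$$
*Algorithm 1 comes arbitrarily close to both limits for suitable $\rho$ and $R''$.*

**Remark 1** (No size limit)**.** As $R\to\infty$, $Q(R)\to q_\infty(h)$. This value is attained by the direction $((\zeta+h)I-cS)^{-1}z$, which is centered kernel regularization with a particular parameter.

**Conclusion 1** (What to store)**.** *Among covariance summaries of a given size, it is asymptotically optimal to store a codeword fitted to the resolvent, and to use it linearly in the labels.*

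In the mixture model $S$ is not sufficient, so the raw samples may be worth more. The next theorem bounds their advantage at every rate in terms of their advantage without compression,
$$\Gamma=\sup_{0<t\le3h}\big(q_B(t)-q_\infty(t)\big).$$

**Theorem 2** (Arbitrary summaries of mixture data)**.** *In the mixture model, allow all summaries and let $R>0$.*

*(a) With all decoders allowed, the limit points of $q_p(R)$ lie in $[Q(R),Q^+]$ and those of $e_p(R)$ lie in $[\mathcal E(Q^+),\mathcal E(Q(R))]$, where*
$$Q^+=Q(R)+K\big(\sqrt{h\Gamma}+\Gamma\big).$$
*The constant $K$ depends only on upper bounds for $h$ and $\sigma_+$. For an absolute constant $K_0$, we have $\Gamma\le K_0\beta\lambda^2$. If $\beta<1$, also $\Gamma\le K_0\beta\lambda^2h^3/(1-\beta)^4$.*

*(b) If $\beta<1$ and $\hat\theta$ must be affine in $z$, with coefficients depending on $W$, then $q_p(R)\to Q(R)$.*

Thus $Q^+-Q(R)=O(\lambda)$ as $\lambda\to0$ with $\beta$ and $h$ fixed. For $\beta<1$, it is $O(h^2)$ as $h\to0$.

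### 4.2. Explicit performance

Let $M$ have Haar eigenvectors, and let its eigenvalues be the quantiles of a compactly supported law $\eta$. Define $\delta_\eta(R)$ as the infimum of the $x$ for which some deterministic symmetric matrices $B_p$ satisfy
$$\mathbb P\big(\|M-B_p\|_F^2\le xp\big)\ge e^{-Rp^2}\quad\text{for all large }p.$$

**Theorem 3** (Large summaries and few labels)**.**

*(a) If $r>1$, then $e^{4R}\big(q_\infty(h)-Q(R)\big)$ stays between two positive constants for $R>0$.*

*(b) Let $\beta<1$ and $R>0$. In either model, allow all summaries and all decoders. As $h\to0$, every limit point of $q_p(R)$ equals $\kappa(R)h+O(h^2)$, where*
$$\kappa(R)=\frac1{1-\beta}-\delta_\nu(R).$$

*(c) If $\beta<1<r$, then $\delta_\nu(R)\ge Ae^{-4R}$, with equality for all $R$ above some finite $R_0(r,\lambda)$. Here*
$$A=\beta\,(1+\lambda)^{4r-2}\,(1-1/r)^{(r-1)^2}\,e^{\,r-3/2-4r\lambda}.$$

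Supervised learning has overlap $h/(1+h)$, which gives part (b) a direct reading.

**Conclusion 2** (The value of a summary)**.** *Below the phase transition and to first order in $h$, the best summary of $Rp^2$ nats multiplies the effective number of labels by exactly $\kappa(R)$.*

## 5. Conclusion

For covariance summaries in rank-one Gaussian models, the trade-off between storage and semi-supervised accuracy is given exactly by (3). Three questions remain. For arbitrary summaries of mixture data at fixed $\lambda$ and $h$, with unrestricted decoders, we have only the bounds of Theorem 2(a). The critical case $\beta=1$ is not covered. Finally, we do not know whether the curve can be reached in polynomial time.

---

# Supplementary material

Write $\mathcal W$ for the quadratic Wasserstein distance and $\mathrm{KL}$ for relative entropy. Besides (1) and (2), we use the following known facts.

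**(F1) Gaussian channel.** Let a vector be observed in white Gaussian noise of variance $1/t$. The mutual information has $t$-derivative $\frac12\mathrm{mmse}(t)$ (Guo et al., 2005). Also $\mathrm{mmse}'(t)=-\mathbb E\|\mathrm{Cov}\|_F^2$, where $\mathrm{Cov}$ is the posterior covariance. The relative entropy between the laws of the observation under priors $P$ and $P'$ is $\frac12\int_0^t(\mathrm{mse}(s)-\mathrm{mmse}(s))\,ds$. Here $\mathrm{mse}$ is the risk under $P$ of the Bayes rule for $P'$ (Verdú, 2010).

**(F2) Transport.** $\mathcal W^2(P,\mathcal N(m,C))\le2\|C\|\,\mathrm{KL}(P\|\mathcal N(m,C))$ (Talagrand, 1996). By convexity of relative entropy, convolving $P$ and $P'$ with $\mathcal N(0,vI)$ leaves a relative entropy of at most $\mathcal W^2(P,P')/(2v)$.

**(F3) Stein kernels.** Let $\xi$ be centered, with $\mathbb E[\xi f(\xi)]=\mathbb E[\tau(\xi)\nabla f(\xi)]$ for all smooth test functions $f$. Then $\mathcal W^2(\mathrm{Law}(\xi),\mathcal N(0,I))\le\mathbb E\|\tau(\xi)-I\|_F^2$ (Ledoux et al., 2015).

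**(F4) Spectrum.** Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $S$. Their empirical law converges to the Marčenko–Pastur law, whose Cauchy transform $G(x)$ satisfies $x=1/G+r/(1-G)$. Moreover $s_2\to(1+\sqrt r)^2$. The top eigenvalue has the same limit if $\beta<1$, and tends to $\zeta/c$ if $\beta>1$ (Baik & Silverstein, 2006; Benaych-Georges & Nadakuditi, 2012).

**(F5) Volumes.** Consider the real symmetric matrices with norm below a large constant and spectral law within $\epsilon$ of $\eta$ in $\mathcal W$. This set $\mathcal M(\eta)$ has volume $v_p\exp(p^2(L(\eta)/2+o(1)))$ as $p\to\infty$ and then $\epsilon\to0$, where $v_p$ does not depend on $\eta$. This is Voiculescu's free entropy formula (see Hiai & Petz, 2000).

At $x=\zeta/c$, the equation in (F4) has the roots $c$ and $1/\zeta$, and $G$ is the smaller one. At $x=(\zeta+t)/c$, the substitution $G=c(1-q)$ turns it into the equation for $q_\infty(t)$. Hence
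$$\int\sigma\,d\nu=1-q_0,\quad q_0\equiv\frac{(\beta-1)_+}{\beta+\lambda},\qquad \int\frac{\sigma\,d\nu}{1+t\sigma}=1-q_\infty(t).\tag{4}$$
Since $\theta$ is uniform, $E$ is Haar distributed.

## 1. The posterior given the covariance

Let $\varepsilon=\operatorname{sign}(\theta^{\mathsf T}e_1)$ and $m=\varepsilon\sqrt{q_0p}\,e_1$.

**Lemma 1.** *In both models, $\mathbb E\,\mathcal W^2\big(\mathrm{Law}(\theta\mid S,E,\varepsilon),\mathcal N(m,\Sigma)\big)=o(p)$.*

*Proof.* In the factor model, the law $\mathcal B$ of $\theta$ given $X_u$ has density proportional to $\exp(c\,\theta^{\mathsf T}S\theta/2)$ on the sphere. Put $P=\mathrm{Law}(\theta\mid S,E,\varepsilon)$. We first show that $\mathbb E\,\mathrm{KL}(P\|\mathcal B)=O(1)$ in both models.

Conditioning on $\varepsilon$ costs at most $\log2$. Given $\theta$ and the latent vector $y_u$, the law of $S$ depends on $y_u$ only through $a=\|y_u\|$. Call it $P_a$, so that $\mathrm{KL}(P_a\|P_{a'})\le\lambda(a-a')^2/2$. The mixture model has $a=\sqrt{n_u}$. The factor model gives probability bounded below to $|a-\sqrt{n_u}|\le1$. So the mixture law of $(\theta,S)$ has bounded relative entropy with respect to the factor law, and the chain rule gives the claim.

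Since $\mathcal W^2/p$ is bounded, we may now argue along sequences on which (F4) holds and $\mathrm{KL}(P\|\mathcal B)=o(p)$.

Let $\Sigma'$ have eigenvectors $e_i$ and eigenvalues $1/(\zeta-cs_i)$, except that the first eigenvalue is $q_0p$ if $\beta>1$. Then $\|\Sigma'^{-1}-(\zeta I-cS)\|\to0$. Let $v\sim\mathcal N(0,\Sigma')$, and let $\mathcal A$ be the law of $\theta=\sqrt p\,v/\|v\|$. Its density is proportional to $T^{-p/2}$, where
$$T=\tfrac1p\theta^{\mathsf T}\Sigma'^{-1}\theta=\|\Sigma'^{-1/2}v\|^2/\|v\|^2 .$$
Therefore $d\mathcal B/d\mathcal A$ is proportional to $(Te^{1-T})^{p/2}$, up to a uniform factor $e^{o(p)}$.

By (4), $\|v\|^2/p$ converges in law to $1-q_0+q_0N^2$. So each neighbourhood of $T=1$ has $\mathcal A$-probability bounded below, and the normalizing constant is $e^{o(p)}$. It follows that
$$\mathrm{KL}(P\|\mathcal A)+\tfrac p2\,\mathbb E_P(T-1-\log T)=o(p).$$
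Both terms are nonnegative. Hence $\mathrm{KL}(P\|\mathcal A)=o(p)$, and $T\to1$ in $P$-probability.

Now draw $\theta\sim P$, and draw $v$ from $\mathcal N(0,\Sigma')$ conditioned on having the direction of $\theta$. The law of $v$ has relative entropy $o(p)$ with respect to $\mathcal N(0,\Sigma')$. By (F2), $\Sigma'^{-1/2}v=g+o_P(\sqrt p)$ for a standard Gaussian $g$. As $T\to1$, this gives $\|v\|^2/p\to1$ and $\theta=v+o_P(\sqrt p)$.

On $e_1^\perp$ the matrix $\Sigma'$ is bounded and $\|\Sigma'^{1/2}-\Sigma^{1/2}\|_F^2=o(p)$. So the projection of $\theta$ on $e_1^\perp$ is $\Sigma^{1/2}g+o_P(\sqrt p)$, with squared norm $(1-q_0)p+o_P(p)$. The constraint $\|\theta\|^2=p$ then makes the remaining component $m+o_P(\sqrt p)$. Uniform integrability concludes the proof. ∎

## 2. Covering and achievability

**Lemma 2.** *Let $B$ range over deterministic matrices with $0\preceq B\preceq I$, and let $p$ be large.*

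*(i) If $x<D(R)$, there is $R'>R$ with $\sup_B\mathbb P(d(\Sigma,B)\le xp)\le e^{-R'p^2}$.*

*(ii) If $x>D(R)$, there are $R'<R$ and $\rho$ such that $\mathbb P(d(\Sigma,B)\le xp)\ge e^{-R'p^2}$ whenever the eigenvalues of $B$ are the quantiles of $\rho$.*

*Proof.* Write $f(t)=F_t(\nu,\tilde\rho)$, $\phi=\frac1p\operatorname{tr}(\Sigma B^2)$ and $x_\rho(R)=\sup_t(-f(t)-2R)/t$. Each $x_\rho$ is convex and nonincreasing, with values in $[0,\sigma_+]$. So these functions are locally Lipschitz on $(0,\infty)$, uniformly in $\rho$, and $D$ is continuous.

(i) Choose $R'>R$ with $x<D(R')$. By compactness it suffices to treat a sequence of matrices $B$ whose spectral laws converge to some $\rho$. Take a number $u$ strictly between $x-\frac1h\int(1-b)^2d\rho$ and $x_\rho(R')$. Some $t>0$ has $tu+f(t)<-2R'$. Now apply Chernoff's bound, $\mathbb P(\phi\le u)\le\exp\big(\frac{p^2}2(tu+f(t)+o(1))\big)$.

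(ii) By continuity, it suffices to prove that for all $\rho$ and all $R_1,\epsilon>0$,
$$\mathbb P\big(\phi\le x_\rho(R_1)+\epsilon\big)\ge e^{-(R_1+o(1))p^2}.\tag{5}$$
Moving the eigenvalues of $\Sigma$ and $B^2$ by at most $\epsilon'$ changes both $\phi$ and $f(t)/t$ by $O(\epsilon')$, uniformly in $t$. We may therefore replace $\nu$ and $\tilde\rho$ by laws with bounded densities.

Then $f$ is differentiable on $(0,\infty)$. This is known (see Belinschi et al., 2022), and here is a short proof. The infimum in (2) is $tV(t^{-2})$, where
$$V(s)=\inf(\mathcal K+s\mathcal P),\qquad \mathcal K=\iint j^2/\varrho,\qquad \mathcal P=\frac{\pi^2}3\iint\varrho^3 .$$
The constraint is linear, $\mathcal K$ is convex, and $\mathcal P$ is uniformly convex on $L^3$. Hence $\mathcal P$ has the same limit along all minimizing sequences at $s$. Both one-sided derivatives of the concave function $V$ are such limits, as one sees by taking $\epsilon^2$-minimizers at $s\pm\epsilon$. So they agree.

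Under the law tilted by $e^{-p^2t\phi/2}$, the variable $\phi$ therefore concentrates at $x_t=-f'(t)$. Undoing the tilt gives
$$\mathbb P(\phi\le x_t+\epsilon)\ge e^{-(R_t+o(1))p^2},\qquad R_t=\tfrac12\big(tf'(t)-f(t)\big)\ge0 .$$
The function $R_t$ is continuous and tends to $0$ as $t\to0$. If $R_t=R_1$ for some $t$, then $x_t=(-f(t)-2R_1)/t\le x_\rho(R_1)$. Otherwise $R_t<R_1$ for all $t$, and $x_t\le-f(t)/t\le x_\rho(R_1)+2R_1/t$, so we take $t$ large. In both cases (5) follows. ∎

**Achievability.** Fix $x\in(D(R),1)$. Take $\rho$ and $R'$ from Lemma 2(ii), and $R''\in(R',R)$. With probability tending to one, the codeword chosen by Algorithm 1 has $d(\Sigma,B)\le xp$. Storing $e_1$ costs $O(p\log p)$ nats. The estimation error is
$$\hat\theta-\theta=(I-B\Pi)(z-\theta)-B\Pi\theta .$$
By Lemma 1, $\Pi\theta=\Sigma^{1/2}g+o_P(\sqrt p)$, with $g$ independent of $(\Sigma,B)$. Hence $\|\hat\theta-\theta\|^2\le xp+o_P(p)$. This forces the cosine between $\hat\theta$ and $\theta$ to be at least $\sqrt{1-x}-o_P(1)$. Letting $x\downarrow D(R)$ proves the achievability claims of Theorems 1 and 2.

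## 3. The converse

Under the uniform prior we may fix the seed. We may also give the decoder $z_{h'}$ with $h'>h$ and then let $h'\downarrow h$, since (3) is continuous in $h$. So we take $z=z_h$.

Let $\mathcal X=(S,E,\varepsilon)$ for covariance summaries and $\mathcal X=(X_u,E,\varepsilon)$ otherwise. Define
$$\omega(t)=\limsup_p\frac tp\,\mathbb E\,\mathcal W^2\big(\mathrm{Law}(z_t\mid\mathcal X),\mathcal N(m,\Sigma+I/t)\big).$$
In the setting of Theorem 1, Lemma 1 gives $\omega\equiv0$, because $S$ is sufficient in the factor model. In every setting it gives $\mathbb E\|\theta-m\|^2=\operatorname{tr}\Lambda+o(p)\le p+o(p)$.

Let $M$ be a symmetric matrix with $\|M\|\le1$, determined by $\mathcal X$ and independent noise. Then
$$\limsup_p\frac1p\Big|\mathbb E(\theta-m)^{\mathsf T}M(\theta-m)-\mathbb E\operatorname{tr}M\Sigma\Big|\le\frac2t\sqrt{(1+t)\,\omega(t)}.\tag{6}$$
Indeed, adding $\mathbb E\operatorname{tr}M/t$ to both terms turns them into the means of one quadratic form under the two laws in $\omega(t)$. Couple these laws optimally and apply the Cauchy–Schwarz inequality.

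The next lemma is the main step. It adds a weak observation, a device due to Montanari (2008) and used in Gaussian form by Eldan (2020). Here the weak observation is of the posterior covariance.

**Lemma 3.** *Every summary $W$ extends to a variable $W^+$, generated from $\mathcal X$ and independent noise, that determines a vector $\bar m$ with $\|\bar m-m\|\le1$ and has the following properties. Put $C=\mathbb E[\Sigma\mid W^+]$.*

*(i) For each $t>0$, $\ \limsup\frac tp\mathbb E\,\mathcal W^2\big(\mathrm{Law}(z_t\mid W^+),\mathcal N(\bar m,C+I/t)\big)\le\omega(t)$.*

*(ii) If $0\preceq B\preceq I$ is a function of $W^+$, then $\liminf\frac1p\mathbb E\,d(\Sigma,B)\ge D(R)$.*

*Proof.* Let $\bar m$ be $m$ rounded to precision $1/p$ in each coordinate. The pair $U=(W,\bar m)$ takes at most $e^{Rp^2+o(p^2)}$ values. Let $Y_s=\sqrt s\,\Sigma+Z$, where $Z$ is a $p\times p$ matrix of independent standard Gaussians. Let $\xi=\Sigma^{1/2}g$, with $g$ a new standard Gaussian vector.

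By (F1) and the chain rule,
$$\frac12\int_0^{\sqrt p}\mathbb E\big\|\mathbb E[\Sigma\mid U,Y_s,\xi]-\mathbb E[\Sigma\mid U,Y_s]\big\|_F^2\,ds=I(\Sigma;Y_{\sqrt p}\mid U)-I(\Sigma;Y_{\sqrt p}\mid U,\xi)\le I(\Sigma;\xi\mid U).$$
The right side is at most $\mathrm{KL}(\mathcal N(0,\Lambda)\|\mathcal N(0,I))=O(p)$. So the integrand is $O(\sqrt p)$ at some $s\le\sqrt p$. Fix this $s$ and set $W^+=(U,Y_s)$.

(i) Given $(W^+,\Sigma)$, the vector $\xi$ is $\mathcal N(0,\Sigma)$. Gaussian integration by parts shows that $\tau=\mathbb E[\Sigma\mid W^+,\xi]$ is a Stein kernel for $\xi$ given $W^+$. We have just seen that $\mathbb E\|\tau-C\|_F^2=O(\sqrt p)$. Since $\zeta^{-1}I\preceq C\preceq\sigma_+I$, applying (F3) to $C^{-1/2}\xi$ gives
$$\mathbb E\,\mathcal W^2\big(\mathrm{Law}(\xi\mid W^+),\mathcal N(0,C)\big)=O(\sqrt p).$$
Next, couple $z_t$ optimally with $m+\xi+t^{-1/2}g'$ given $\mathcal X$, independently of $Z$, where $g'$ is another standard Gaussian vector. This is also a coupling of their laws given $W^+$. The triangle inequality proves (i).

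(ii) Fix $x<D(R)$. Suppose first that $Y_s$ is replaced by the pure noise $Z$, which is independent of $\Sigma$. Lemma 2(i) and a union bound over the values of $U$ then show that $\{d(\Sigma,B)\le xp\}$ has probability at most $e^{-(R'-R)p^2+o(p^2)}$.

Under the true law, the log-likelihood ratio with respect to this modified law is
$$\tfrac s2\|\Sigma\|_F^2+\sqrt s\,\operatorname{tr}(\Sigma Z)=O_P(p^{3/2}).$$
So the true probability of the event also tends to zero. Since $d\ge0$, (ii) follows. ∎

**Lemma 4.** *Put $\omega=\omega(2h)$. For every $a\in(0,h/2]$,*
$$\limsup_p q_p(R)\le Q(R)+\sigma_+^2a+\frac{3\omega}a+3\sigma_+\sqrt{(1+2h)\,\omega}.$$

*Proof.* Give the decoder $W^+$, and let $\mathrm{mmse}(s)$ be the Bayes risk for $\theta$ given $(W^+,z_s)$. The Bayes rule for the prior $\mathcal N(\bar m,C)$ is $z_s-B_s(z_s-\bar m)$, with $B_s=(I+sC)^{-1}$. Its true risk is
$$\mathrm{mse}(s)=\mathbb E\|\theta-\bar m\|^2-\mathbb E(\theta-\bar m)^{\mathsf T}(I-B_s^2)(\theta-\bar m)+\tfrac1s\mathbb E\operatorname{tr}(I-B_s)^2 .$$
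For $s\le3h/2$ we have $\|I-B_s^2\|\le3h\sigma_+$. Apply (6) with $t=2h$, and use $\mathbb E[\Sigma\mid W^+]=C$. Uniformly in such $s$,
$$\mathrm{mse}(s)\ge\mathbb E\operatorname{tr}C(I+sC)^{-1}-3\sigma_+\sqrt{(1+2h)\,\omega}\;p-o(p).\tag{7}$$

The observation $z_{3h/2}$ is distributed as $z_{2h}$ plus noise of variance $1/(6h)$. By Lemma 3(i) and (F2), its law given $W^+$ has mean relative entropy at most $\frac32\omega p+o(p)$ with respect to $\mathcal N(\bar m,C+\frac2{3h}I)$. By (F1),
$$\int_0^{3h/2}\big(\mathrm{mse}(s)-\mathrm{mmse}(s)\big)ds\le3\omega p+o(p).\tag{8}$$

The integrand in (8) is nonnegative and $\mathrm{mmse}$ is nonincreasing. Also $s\mapsto\operatorname{tr}C(I+sC)^{-1}$ is $\sigma_+^2p$-Lipschitz. Averaging over $s\in[h,h+a]$ and using (7) and (8) gives
$$\mathrm{mmse}(h)\ge\mathbb E\operatorname{tr}C(I+hC)^{-1}-\Big(\sigma_+^2a+\frac{3\omega}a+3\sigma_+\sqrt{(1+2h)\,\omega}\Big)p-o(p).$$
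The first term equals $\mathbb E\,d(\Sigma,B_h)$, which Lemma 3(ii) bounds from below. ∎

**Lemma 5.** *Fix $h'>h$, and let $q'_p(R)$ be the best overlap when $z_{h'}$ is observed. Then $e_p(R)\ge\mathcal E(q'_p(R))-o(1)$.*

*Proof.* By (F1), for some $s\in[h,h']$ the posterior of $\theta$ given $(W,z_s)$ satisfies $\mathbb E\|\mathrm{Cov}\|_F^2\le p/(h'-h)$. Give the decoder $z_s$, and let $\bar\theta$ be the posterior mean.

Given also the latent variable $y$ of the test point, the $\chi^2$-divergence of the law of that point from $\mathcal N(y\sqrt{\lambda/p}\,\bar\theta,I)$ is
$$\mathbb E\exp\big(y^2\lambda(\theta^1-\bar\theta)^{\mathsf T}(\theta^2-\bar\theta)/p\big)-1,$$
where $\theta^1,\theta^2$ are independent posterior draws. The normalized inner product is bounded by $4$ and has second moment $\|\mathrm{Cov}\|_F^2/p^2$. So the divergence tends to zero in probability, and so does the total variation distance.

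The error is therefore at least $\mathbb E\,\mathcal E(\|\bar\theta\|^2/p)-o(1)$. Since $\mathbb E\|\bar\theta\|^2/p\le q'_p(R)$, Jensen's inequality concludes. ∎

**Proof of Theorem 1.** Here $\omega\equiv0$. Let $a\to0$ in Lemma 4 and $h'\downarrow h$ in Lemma 5. Together with achievability, this gives both limits. ∎

## 4. Proof of Theorem 2

*The gap without compression.* We have $x/(1+x)\le\psi(x)\le x$ and $\psi(x)=x-x^2+O(x^3)$. Hence $0\le\psi(x)-x/(1+x)\le K_1x^3$ for an absolute constant $K_1$. Consider
$$H(q)=\frac1{1-q}-\frac tq-\frac\beta{1+\lambda q}.$$
It satisfies $H(q_\infty)=0$, $\ 0\le H(q_B)\le K_1\beta\lambda^2q_B^2$ and $H'(q)\ge\max(1,t/q^2)$. Therefore
$$0\le q_B(t)-q_\infty(t)\le K_1\beta\lambda^2\min\big(1,\ q_B(t)^4/t\big).\tag{9}$$
If $\beta<1$, then (1) and $\psi(x)\le x$ give $q_B(t)\le t/(1-\beta)$. This proves both bounds on $\Gamma$.

*The bound on $\omega$.* Take $\mathcal X=(X_u,E,\varepsilon)$. The Bayes rule for the prior $\mathcal N(m,\Sigma)$ uses only $(S,E,\varepsilon,z_s)$. By Lemma 1 and (4), its normalized risk tends to $1-q_\infty(s)$. The normalized Bayes risk given $(X_u,z_s)$ tends to $1-q_B(s)$. By (F1), revealing $\varepsilon$ changes the integral of this normalized risk by at most $2\log2/p$. So (F1) and (F2) give
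$$\omega(t)\le(1+t\sigma_+)\int_0^t\big(q_B(s)-q_\infty(s)\big)ds.\tag{10}$$

(a) By (10), $\omega(2h)\le2(1+2h\sigma_+)h\Gamma$. Apply Lemma 4 with $a=\min(h/2,\sqrt{h\Gamma})$. For the error, apply it at $h'\in(h,3h/2)$, use Lemma 5, and let $h'\downarrow h$.

(b) By symmetry, $\mathbb E[\theta\mid W]=0$. The best affine rule is therefore $z-Bz$, with $0\preceq B\preceq I$ a function of $W$. Its risk is $\mathbb E\,\theta^{\mathsf T}B^2\theta+\frac1h\mathbb E\operatorname{tr}(I-B)^2$.

For $\beta<1$ we have $m=0$, and (9) and (10) give $\omega(t)=O(t^4)$. Letting $t\to0$ in (6) shows that the risk is $\mathbb E\,d(\Sigma,B)+o(p)$. Lemma 3(ii) gives the converse, and the decoder of Algorithm 1 is linear. ∎

## 5. Proof of Theorem 3

The next lemma is a matrix version of Shannon's lower bound. The deconvolution in its second part follows the method of Bercovici & Voiculescu (1995).

**Lemma 6.** *Let $\eta$ have density $\varphi(x)\sqrt{(x-x_-)(x_+-x)}$, with $\varphi$ analytic and positive on $[x_-,x_+]$. Then $\delta_\eta(R)\ge e^{2L(\eta)+1/2-4R}$, with equality for all large $R$.*

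*Proof.* Let $\mathrm{sc}_x$ be the semicircle law of variance $x$, so that $L(\mathrm{sc}_x)=\frac12\log x-\frac14$. A uniform point of the Frobenius ball of radius $\sqrt{xp}$ around $0$ is a GOE matrix with limiting spectrum $\mathrm{sc}_x$, up to a factor $1+o(1)$. So most of this ball lies in $\mathcal M(\mathrm{sc}_x)$, which in turn lies in a slightly larger ball. By (F5), the volume of the ball divided by that of $\mathcal M(\eta)$ is $e^{-(R(x)+o(1))p^2}$, where
$$R(x)=\tfrac12L(\eta)+\tfrac18-\tfrac14\log x .$$

The set $\mathcal M(\eta)$ is a union of orthogonal orbits, each within $O(\epsilon\sqrt p)$ of the orbit of $M$. Suppose a ball contains a fraction $e^{-Rp^2}$ of the orbit of $M$. Then a slightly larger ball contains that fraction of $\mathcal M(\eta)$, so $R\ge R(x)$. This is the lower bound.

Suppose now that $\eta=\eta_0\boxplus\mathrm{sc}_x$, a free convolution with $\eta_0$ compactly supported. Center the ball at a matrix with limiting spectrum $\eta_0$. Most of the ball then lies in $\mathcal M(\eta)$. So it contains a fraction $e^{-(R(x)+o(1))p^2}$ of some orbit in $\mathcal M(\eta)$, and $\delta_\eta(R)\le x$ for every $R>R(x)$. It remains to construct $\eta_0$ for all small $x$.

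Put $\ell=(x_+-x_-)/4$ and $J(u)=\frac12(x_++x_-)+\ell(u+1/u)$. Let $\mathcal G=G_\eta\circ J$ on the unit disc, where $G_\eta$ is the Cauchy transform of $\eta$. By the form of the density, $\mathcal G$ extends analytically past the unit circle. The ratio $\operatorname{Im}\mathcal G/\operatorname{Im}u$ is positive inside the disc and equals $2\pi\ell\varphi$ on the circle. So it is smooth and positive on a slightly larger disc.

For $J_x=J-x\mathcal G$,
$$\frac{\operatorname{Im}J_x}{\operatorname{Im}u}=\ell\big(1-|u|^{-2}\big)-x\,\frac{\operatorname{Im}\mathcal G}{\operatorname{Im}u}.$$
When $x$ is small, this vanishes on a Jordan curve near the circle and is negative inside it. Thus $J_x$ is real on the curve and has one simple pole inside. By the argument principle, it takes each value outside a real segment exactly once.

The function $G_0=\mathcal G\circ J_x^{-1}$ is analytic off that segment, exchanges the two half-planes, and behaves as $1/w$ at infinity. It is therefore the Cauchy transform of a compactly supported probability law $\eta_0$. By construction, $G_\eta(w)=G_0(w-xG_\eta(w))$ for large $|w|$. This equation characterizes $\eta_0\boxplus\mathrm{sc}_x$. ∎

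Let $B_*=(I+h\Sigma)^{-1}$, with limiting spectral law $\nu_h$. Completing the square gives
$$d(\Sigma,B)=d(\Sigma,B_*)+\operatorname{tr}\big[(B-B_*)(\Sigma+I/h)(B-B_*)\big],$$
and $d(\Sigma,B_*)/p\to1-q_\infty(h)$ by (4). Projecting $B$ on $\{0\preceq B\preceq I\}$ does not increase $\|B-B_*\|_F$. Lemma 2 therefore yields
$$\tfrac1h\,\delta_{\nu_h}(R)\le q_\infty(h)-Q(R)\le\big(\sigma_++\tfrac1h\big)\delta_{\nu_h}(R).\tag{11}$$
The set $\{0\preceq B\preceq I\}$ is covered by $(3/\epsilon)^{p^2}$ balls of radius $\epsilon\sqrt p$, so (11) also proves the limit in Remark 1.

(a) For $r>1$, both $\nu$ and $\nu_h$ are Möbius images of a Marčenko–Pastur law supported away from zero, so Lemma 6 applies to them. Part (a) follows from (11).

(b) Since $B_*=I-h\Sigma+O(h^2)$ in operator norm, $\delta_{\nu_h}(R)=h^2\delta_\nu(R)+O(h^3)$. The equation for $q_\infty$ gives $q_\infty(h)=h/(1-\beta)+O(h^2)$. By (11), $Q(R)=\kappa(R)h+O(h^2)$. Theorems 1 and 2(a) transfer this to $q_p(R)$.

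(c) By Lemma 6 it remains to compute $L(\nu)$. Let $\mathrm{MP}$ denote the law in (F4). For $\sigma=1/(\zeta-cs)$ we have $|\sigma-\sigma'|=c|s-s'|\sigma\sigma'$, so
$$L(\nu)=L(\mathrm{MP})+\log c-2\int\log(\zeta-cs)\,d\mathrm{MP}(s).$$
The first term is known (Hiai & Petz, 2000):
$$L(\mathrm{MP})=-1+\tfrac12\big(r+\log r+(r-1)^2\log(1-1/r)\big).$$
For the last term, to the right of the support,
$$\int\log(x-s)\,d\mathrm{MP}(s)=-\log G+xG-1+r\log(1-G).$$
Indeed, both sides have derivative $G$, and their difference vanishes at infinity. At $x=\zeta/c$ we have $G=c$, because $\beta<1$. Hence $\int\log(\zeta-cs)\,d\mathrm{MP}=r\lambda-r\log(1+\lambda)$. Substituting gives $e^{2L(\nu)+1/2}=A$. ∎
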